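# The limits of batching within *in silico* screening

Claude

*Autonomous unpublished manuscript*

## Abstract

An *in silico* screen picks $k$ compounds from a library of $N$. Loukas, Kessel, Gligorijevic and Bonneau proposed judging a screen by its forecast of the mean label of the batch, and argued that this is easier than predicting compounds one at a time at the same selectivity. We determine how much easier it can be under squared loss. Given $(1+\epsilon)N$ further labels, any method that selects and forecasts a batch can be converted into a per-compound method that selects compounds with the same distribution. Consequently, if the best per-compound risk at this label budget is $\sigma$, the batched risk is at least of order $\sigma/\big(k\log\frac{2N}{k\sigma}\big)$. The bound holds for every learning problem, model and selection policy. Averaging accounts for the factor $k$, and we construct problems on which batching gains the logarithm too. The label budget is also sharp: with $(1-\epsilon)N$ labels, the advantage of batching can be doubly exponential in $k$.

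## 1 Introduction

Can a method know how many compounds in a batch will succeed while knowing little about which ones? Loukas et al. [1] made this question relevant by introducing *batched prediction*, in which a screen is scored on the mean label of the batch it selects. They bound the resulting risk for stable ensembles of Lipschitz models, with a selection policy that is linear in the predictions. In their experiments, batching does much better than per-compound prediction at equal selectivity. Their upper bound leaves open how large this advantage can be.

For a fixed model and a uniformly random batch, the answer is elementary. Batching divides the variance of the error by $k$ and leaves the bias unchanged. A screen, however, chooses its batch. It can search the library for compounds whose errors cancel, and its forecast can come from a set model that makes no individual predictions. The variance calculation does not apply to such a screen.

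We prove a lower bound that applies to every screen. The proof is a reduction that extracts individual predictions from batch forecasts while preserving what gets selected. It compares the two paradigms on each learning problem separately, so it limits what any further assumption on the data or the architecture could achieve. On problems where per-compound prediction has constant error, batching gains at most a factor of order $k\log(2N/k)$.

We then show that the reduction is optimal in two respects. The logarithm is attained, even against per-compound methods that may select whichever compounds they find easiest. The number of extra labels needed has a sharp threshold at the library size $N$.

## 2 Lower bounds for *in silico* screening

We first define the two kinds of screen, then outline the reduction and state its consequences.

### 2.1 Problem definition

Examples $z=(x,y)\in\mathbb X\times[-1,1]$ are drawn i.i.d. from a distribution $p$. We write $y(S)=\sum_{i\in S}y_i$. All procedures are measurable and may be randomized. Expectations include the training data.

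**Definition 1 (Batch screen).** A batch screen receives a training set $Z\sim p^n$ and the descriptors $x_1,\dots,x_N$ of $N$ fresh examples, called the library. It returns a batch $S\subseteq[N]$ and a forecast $F$ of $y(S)$. With $k=\mathbb E|S|>0$, its risk is
$$s_k=\frac{1}{k^2}\,\mathbb E\big[(F-y(S))^2\big].$$

When $|S|=k$ always, this is the mean-squared error for the mean label of the batch. The setting of [1] is a special case. There, a model $f$ is drawn from the learned ensemble, $S$ is drawn with probability proportional to $\alpha+\frac1k\sum_{i\in S}f(x_i)$, and $F=\sum_{i\in S}f(x_i)$. The proof of their screening bound averages over a fresh sample of size $n$, so $N=n$.

**Definition 2 (Per-compound screen).** A per-compound screen uses $m$ labeled examples to produce an acceptance rule $w:\mathbb X\to[0,1]$ and a model $f:\mathbb X\to[-1,1]$. For a fresh example $(x,y)$, its acceptance rate and risk are
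$$\rho=\mathbb E[w(x)],\qquad s_1=\frac1\rho\,\mathbb E\big[w(x)(f(x)-y)^2\big].$$

These are the coverage and risk of selective prediction [2], averaged over training.

A fair comparison must hold the selection fixed, since a screen could otherwise lower its risk by submitting obvious negatives. Define the *yield* of a batch screen and of a per-compound screen as the measures
$$\nu(A)=\mathbb E\,\#\{i\in S:z_i\in A\}\qquad\text{and}\qquad \nu(A)=N\,\mathbb E\big[w(x)\mathbf 1\{z\in A\}\big].$$
Two screens *match* if their yields agree for every $p$. Matching screens have $\rho=k/N$, the same hit rate, and the same distribution of selected compounds.

### 2.2 Key ingredients of the reduction

*Ingredient 1: Forecasts as linear measurements.* We take a pool of compounds somewhat larger than a library and run the screen on many libraries drawn from it. Each run gives a noisy measurement of a subset sum of the pool's labels. This viewpoint comes from reconstruction attacks in data privacy [3]. Here, however, the screen chooses the subsets, and they may leave many directions unmeasured.

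*Ingredient 2: Leaving one label out.* Full reconstruction is unnecessary. By exchangeability, it suffices to predict each label from the others in the pool [4]. Convex duality turns this task into a question about covariance matrices, as in worst-case mean estimation [5].

*Ingredient 3: A random library limits cancellation.* Suppose that every label in the pool remains uncertain given all the others. Some subset sums may still be nearly determined. We prove that such subsets rarely fit inside a random library. However the batch is chosen, the variance of its sum is on average at least the total leave-one-out variance of its members, up to a logarithmic factor and a small remainder. This is Theorem 4 in Appendix A, the main technical step.

### 2.3 Batch forecasts contain individual predictions

Let $f_0$ be any baseline model trained on $Z$, and let $r_1(f_0)=\mathbb E(f_0(x)-y)^2$ be its risk without selection. The choice $f_0=0$ gives $r_1(f_0)\le1$.

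**Theorem 1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Let $a\ge1+\epsilon$ and $t\ge1$, and suppose that $a\ge3$ or $N\ge C_\epsilon$. Every batch screen with $n$ labels and library size $N$ has a matching per-compound screen with at most $n+aN$ labels such that, for every $p$,*
$$s_1\;\le\;C_\epsilon\,t\,k\,s_k\;+\;a^{-t}\,\frac Nk\,r_1(f_0).\tag{1}$$

The proof is in Appendix B. It also gives (1) conditionally on $Z$.

To read the bound, note that predicting with $f_0$ alone gives $s_1\le (N/k)\,r_1(f_0)$. This is the kind of penalty for rare selections identified in [1]. Batch forecasts reduce that penalty exponentially in $t$, at a cost linear in $t$.

The reverse conversion is the classical difference estimator [6, 7].

**Property 1.** *Every per-compound screen with $m$ labels has a matching batch screen with $m+N$ labels and $s_k\le2s_1/k$.*

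Now fix any class $\mathcal P$ of distributions. Require that the yield have total mass $k$ for each $p\in\mathcal P$, and impose any further conditions on the yield, such as a minimum hit rate. Among screens that meet these requirements, let $s_k^*(n)$ and $s_1^*(m)$ be the minimax risks over $\mathcal P$.

**Corollary 1.** *Under the conditions of Theorem 1, suppose that the requirements are feasible and that $\sigma=s_1^*(n+aN)>0$. Then*
$$s_k^*(n)\;\ge\;\frac{\sigma}{2C_\epsilon\,k\left(1+\log_a\frac{2N}{k\sigma}\right)},\qquad\quad s_k^*(n+N)\;\le\;\frac{2\,s_1^*(n)}{k}.$$

When $N=O(n)$ and $a=3$, all the sample sizes are within a constant factor of one another. In particular, suppose that some improvement of Theorem 2 of [1] gives $s_k\le\varepsilon$, under any assumptions and for any policy. Then a matching per-compound screen with $4n$ labels has
$$s_1=O\Big(k\varepsilon\log\big(2+\tfrac{n}{k^2\varepsilon}\big)\Big).$$

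**Practical implications.** A batched risk of order $1/k$ is attainable even when the labels are coin flips, so $k\,s_k$ is the figure to compare with a per-compound risk. If the library is no larger than the training set, a method that makes this figure very small also supports accurate individual predictions.

## 3 Can a batch do better than averaging?

The two bounds in Corollary 1 differ by a logarithm and by a label budget of order $N$. We show that both are necessary. All examples have binary labels that are deterministic functions of the descriptors. Their batch screens use no training data and select exactly $k$ compounds. Proofs are in Appendix C.

### 3.1 The logarithm is attained

**Theorem 2.** *Let $a\ge1$, and let $\ell$ be a divisor of $k$ with $(8a)^{2\ell}\le N/k$. There are a class $\mathcal P$ and a batch screen such that*
$$s_k\le\frac{6}{k\ell}\quad\text{for all }p\in\mathcal P.$$
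*Every per-compound screen with at most $aN$ labels and $\rho\ge k/N$ on $\mathcal P$ has $s_1\ge1/4$ for some $p\in\mathcal P$.*

In the construction, certain groups of $\ell$ compounds have descriptors that jointly encode a noisy measurement of the group's total label. The measurement can be read only when the whole group is present. A batch made of $k/\ell$ complete groups incurs one unit of noise per group. To predict a single compound accurately one needs several measurements involving it, and almost no compound has two.

### 3.2 The library size is a sharp threshold

**Theorem 3.** *(a) Let $0<\epsilon<1$, $k\le N$ and $m\le(1-\epsilon)(N-1)$. There are a class $\mathcal P$ and a batch screen such that*
$$s_k\le2\exp\big(-\tfrac12e^{\epsilon(k-1)}\big)\quad\text{for all }p\in\mathcal P.$$
*Every per-compound screen with $m$ labels and $\rho\ge k/N$ on $\mathcal P$ has $s_1\ge1/4$ for some $p\in\mathcal P$.*

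*(b) Let $k$ be even and $N\ge144k$. There are a class $\mathcal P$, whose members share one known distribution of descriptors, and a batch screen with $s_k\le e^{-k/8}$ on $\mathcal P$. Every per-compound screen with $m$ labels and $\rho\ge k/N$ on $\mathcal P$ has $s_1\ge1-288m/N$ for some $p\in\mathcal P$.*

Part (a) locates the threshold. Part (b) shows that unlabeled compounds cannot replace the extra labels in Theorem 1.

### 3.3 The largest possible gain

Consider all problems with $s_1^*(n+m)\ge1/4$. Let $N$ be large and let $k$ be a power of two with $k\ge\log_a(N/k)$. The results combine as follows.

| Extra labels $m$ | Largest ratio $s_1^*(n+m)/s_k^*(n)$ |
|---|---|
| $m\le(1-\epsilon)(N-1)$ | at least $\frac18\exp\big(\frac12e^{\epsilon(k-1)}\big)$ |
| $m=aN$ with $a\ge1+\epsilon$ | $\Theta_\epsilon\big(k\,(1+\log_a(N/k))\big)$ |

The lower bounds hold with $n=0$. For the second row, apply Theorem 2 with the largest admissible $\ell$. If no $\ell$ is admissible, then $\log_a(N/k)=O_\epsilon(1)$, and coin-flip labels give a ratio of at least $k$.

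**Practical implications.** A large gain beyond averaging requires a library that is large compared with the labeled data. In that regime, it can pay to choose compounds for the relations between them. Policies that depend only on the mean score of a batch do not look for such relations.

## 4 Related work

**Batched screening.** The closest work is [1], which introduced the batched screening risk and the comparison at equal selectivity. Its Property 1 gives the variance calculation for a fixed model under uniform selection. Conformal methods provide valid inference for functions of a test batch [8] and for selected test points [9]. We know of no earlier lower bound that covers all batch selection and forecasting rules on every learning problem.

**From aggregates to instances.** Learning from label proportions relates bag-level and instance-level errors [10, 11]. The instance-level guarantees there rely on assumptions about how bags are formed, such as i.i.d. sampling. Reconstruction attacks [3] let the attacker choose the subsets. In Theorem 1 the forecaster chooses them, and no instance-level model is supplied. Direct-sum questions in learning theory [12] concern products of tasks in which every coordinate must be predicted.

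**Random submatrices.** Theorem 4 is related to restricted invertibility [13] and to norm bounds for random submatrices [14]. The matrix Chernoff inequality [15] has a dimension factor, which would cost $\log N$ where we need $\log(N/k)$. We avoid it by sampling in two stages. The first stage treats a random matrix as an operator on low-degree random vectors. Bandeira et al. [16] develop this method for Gaussian series and discuss its precedents. We combine it with a decay argument in the style of Combes and Thomas [17]. The second stage uses symmetrization with a quadratic offset [18].

**Tools for the examples.** The hidden measurements use additive secret sharing, applied separately to each group [19]. Their noise is the two-sided geometric noise of differential privacy [20].

## 5 Limitations

Our results concern test risk under squared loss and i.i.d. sampling. They do not cover other losses or the gap between training and test risk. The reduction is statistical: it may call the batch screen exponentially often, and its constants are large. The batch in Property 1 has random size with mean $k$. We prove optimality when the per-compound risk is of constant order. The examples are artificial, and we report no experiments. Theorem 2 uses an unknown distribution of descriptors, and we leave open whether the logarithm is needed when that distribution is known.

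**Broader impact.** The results may help prevent a small batch error from being read as evidence about individual compounds.

## 6 Conclusion

With slightly more than one library's worth of extra labels, batch forecasts can always be turned into individual predictions for the same selection. Where individual prediction remains hard, the largest advantage of batching is of order $k\log(2N/k)$. With slightly fewer labels, the advantage can be doubly exponential in the batch size.

## Appendix A. The variance of a selected sum

Let the pool $\mathcal I$ consist of $J$ groups of size $b$. Fix an integer $h$ with $2\le h<b$, and put $\theta=h/b$. Sample in two stages, independently across groups:

1. Keep a uniformly random $h$-subset of each group. Call the union $U$.
2. Delete one uniformly random element of $U$ from each group. Call the remainder $L$.

Let $S\subseteq L$ be an arbitrary function of $L$. Write $\mathbf 1_S$ for its indicator vector and $\pi_i=\mathbb P(i\in S)$.

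**Theorem 4.** *Let $t\ge1$ be an integer and $\Gamma=512h^2t/(1-\theta)^3$. Every positive definite matrix $K$ indexed by $\mathcal I$ satisfies*
$$\sum_{i}\frac{\pi_i}{(K^{-1})_{ii}}\;\le\;\Gamma\,\mathbb E\big[\mathbf 1_S^\top K\mathbf 1_S\big]+\frac{\theta^{t+1}}4\operatorname{tr}K.$$

If $K$ is a covariance matrix, $1/(K^{-1})_{ii}$ is the error of the best linear prediction of coordinate $i$ from the others. We prove one lemma for each stage.

### A.1 The first stage: little mass on large eigenvalues

**Lemma 1.** *Let $\omega_1,\dots,\omega_J$ be independent and finitely valued, and let $X_j=X_j(\omega_j)$ be positive semidefinite matrices. Let $0<\theta<1$, $\delta=(1-\theta)/8$ and $\tau=(1+\theta)/2$, and let $t\ge1$ be an integer. Suppose that*
$$\sum_j\mathbb EX_j\preceq\theta I,\qquad\|X_j\|\le\frac{\delta^2}{t+1}.$$
*Let $Q$ be the spectral projection of $A=\sum_jX_j$ for $(\tau,\infty)$. If a random vector $g$ depends on only one $\omega_j$, then $\mathbb E\|Qg\|^2\le\theta^t\,\mathbb E\|g\|^2$.*

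*Proof.* Work in the Hilbert space of vector-valued functions of $\omega$, with $\langle g,g'\rangle=\mathbb E[g^\top g']$. Random matrices act on it by multiplication. Let $E_j$ average over $\omega_j$, and let $\Delta_j=I-E_j$. These are commuting orthogonal projections, so $\sum_j\Delta_j$ has integer eigenvalues, the Efron–Stein degrees. Let $P_d$ project onto degrees at most $d$. A function of one $\omega_j$ has degree at most $1$.

For $g$ of degree at most $t+1$,
$$\sum_j\|X_j^{1/2}E_jg\|^2\le\theta\|g\|^2,\qquad\sum_j\|X_j^{1/2}\Delta_jg\|^2\le\delta^2\|g\|^2.\tag{2}$$
For the first bound, $E_jg$ is independent of $X_j$. The $j$th term therefore equals $\|(\mathbb EX_j)^{1/2}E_jg\|^2$, which is at most $\|(\mathbb EX_j)^{1/2}g\|^2$ by Jensen's inequality. The second bound follows from $\sum_j\|\Delta_jg\|^2\le(t+1)\|g\|^2$.

Fix $1\le d\le t$. Since $\langle g,Ag\rangle=\sum_j\|X_j^{1/2}(E_jg+\Delta_jg)\|^2$, the triangle inequality and (2) give
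$$\|P_dAP_d\|\le(\sqrt\theta+\delta)^2\le\theta+3\delta.$$

Next, $X_j$ commutes with $\Delta_{j'}$ for $j'\ne j$. Of the four terms in $(E_j+\Delta_j)X_j(E_j+\Delta_j)$, only $E_jX_j\Delta_j$ lowers the degree, and it lowers it by one. Hence $P_dA=P_dAP_{d+1}$. For $g$ of degree at most $d$ and $g'$ of degree exactly $d+1$, Cauchy–Schwarz and (2) give
$$\langle g,Ag'\rangle=\sum_j\langle X_j^{1/2}E_jg,\,X_j^{1/2}\Delta_jg'\rangle\le\sqrt\theta\,\delta\,\|g\|\|g'\|.$$
Thus $\|P_dA(P_{d+1}-P_d)\|\le\sqrt\theta\,\delta$.

Put $\gamma_d=\|P_dQ\|$. On the range of $Q$, the operator $A$ has an inverse of norm at most $1/\tau$. Therefore
$$\tau\gamma_d\le\|P_dAQ\|\le(\theta+3\delta)\gamma_d+\sqrt\theta\,\delta\,\gamma_{d+1}.$$
Since $\tau=\theta+4\delta$, we obtain $\gamma_d\le\sqrt\theta\,\gamma_{d+1}$. Finally $\gamma_{t+1}\le1$, so $\|QP_1\|=\gamma_1\le\theta^{t/2}$. ∎

### A.2 The second stage: all subsets at once

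We use the contraction inequality in the following form [21]. Let $\sigma_j$ be independent uniform signs. If $|\phi_j(\xi)-\phi_j(\xi')|\le|\psi_j(\xi)-\psi_j(\xi')|$ for all $j,\xi,\xi'$, then for any function $c$,
$$\mathbb E\sup_\xi\Big[c(\xi)+\sum_j\sigma_j\phi_j(\xi)\Big]\le\mathbb E\sup_\xi\Big[c(\xi)+\sum_j\sigma_j\psi_j(\xi)\Big].$$

**Lemma 2.** *Fix $U$, an orthogonal projection $P$ on $\mathbb R^U$, and numbers $v_i\ge0$. Let $\kappa=1-1/(2h)$. If $\beta=\beta(L)$ is supported on $L$ and $\beta_i^2\le v_i$ for all $i$, then*
$$\mathbb E\big[\|P\beta\|^2-\kappa\|\beta\|^2\big]\le8\sum_{i\in U}v_iP_{ii}.$$

*Proof.* Let $\xi$ range over the range of $P$, and define
$$H_i(\xi)=\max_{s^2\le v_i}\,(2s\xi_i-\kappa s^2).$$
Then $H_i(\xi)\le\xi_i^2/\kappa$, and $H_i$ is a $2\sqrt{v_i}$-Lipschitz function of $\xi_i$. Since $\|P\beta\|^2=\sup_\xi(2\beta^\top\xi-\|\xi\|^2)$,
$$\|P\beta\|^2-\kappa\|\beta\|^2\le\sup_\xi\Big[\sum_{i\in L}H_i(\xi)-\|\xi\|^2\Big].\tag{3}$$

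Let $i_j$ be the element deleted from group $j$. Then
$$\sum_{i\in L}H_i=\Big(1-\frac1h\Big)\sum_{i\in U}H_i+\sum_j\big(\mathbb EH_{i_j}-H_{i_j}\big).$$
The first term on the right is at most $\kappa\|\xi\|^2$, because $1-1/h\le\kappa^2$. By symmetrization and then contraction, the expectation of (3) is at most
$$\begin{aligned}
\mathbb E\sup_\xi\Big[\sum_j\big(\mathbb EH_{i_j}-H_{i_j}\big)(\xi)-\frac{\|\xi\|^2}{2h}\Big]
&\le2\,\mathbb E\sup_\xi\Big[\sum_j\sigma_jH_{i_j}(\xi)-\frac{\|\xi\|^2}{4h}\Big]\\
&\le2\,\mathbb E\sup_\xi\Big[2\sum_j\sigma_j\sqrt{v_{i_j}}\,\xi_{i_j}-\frac{\|\xi\|^2}{4h}\Big]\\
&=8h\,\mathbb E\Big\|\sum_j\sigma_j\sqrt{v_{i_j}}\,Pe_{i_j}\Big\|^2 .
\end{aligned}$$
Each element of $U$ is deleted with probability $1/h$, so the last expression equals $8\sum_{i\in U}v_iP_{ii}$. ∎

### A.3 Combining the stages

*Proof of Theorem 4.* Let $v_i=1/(K^{-1})_{ii}$, so that $v_i\le K_{ii}$, and let $V=\operatorname{diag}(v_i)$. The matrix $\Omega=V^{1/2}K^{-1}V^{1/2}$ has unit diagonal. For $\beta=V^{1/2}\mathbf 1_S$,
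$$\mathbb E\|\beta\|^2=\sum_i\pi_iv_i,\qquad\mathbf 1_S^\top K\mathbf 1_S=\beta^\top\Omega^{-1}\beta.$$

Set $\Lambda=128ht/(1-\theta)^2$, and let $\Pi$ be the spectral projection of $\Omega$ for $(\Lambda,\infty)$. Then $\Omega^{-1}\succeq(I-\Pi)/\Lambda$. Also $\Omega\succeq\Lambda\Pi$, so the vectors $u_i=\Pi e_i$ satisfy $\|u_i\|^2=\Pi_{ii}\le1/\Lambda$.

Let $X_j$ be the sum of $u_iu_i^\top$ over the elements of $U$ in group $j$. Then $\sum_j\mathbb EX_j=\theta\Pi$ and $\|X_j\|\le h/\Lambda=\delta^2/(2t)$. Lemma 1, applied to $g=\mathbf 1\{i\in U\}u_i$, gives
$$\mathbb E\big[\mathbf 1\{i\in U\}\|Qu_i\|^2\big]\le\theta^{t+1}/\Lambda.$$

Let $W$ have columns $(u_i)_{i\in U}$. Then $WW^\top=A$, and $W^\top W$ is the principal submatrix $\Pi_{UU}$. Let $P$ be the spectral projection of $\Pi_{UU}$ for $(\tau,\infty)$. It depends only on $U$. The singular value decomposition gives $W^\top QW=\Pi_{UU}P\succeq\tau P$. Hence $P_{ii}\le2\|Qu_i\|^2$, and
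$$\mathbb E\sum_{i\in U}v_iP_{ii}\le\frac{2\theta^{t+1}}\Lambda\operatorname{tr}K.\tag{4}$$

The vector $\beta$ is supported on $U$, and $I-\Pi_{UU}\succeq(1-\tau)(I-P)$. Therefore
$$\Lambda\,\mathbf 1_S^\top K\mathbf 1_S\ge\beta^\top(I-\Pi)\beta\ge\frac{1-\theta}2\big(\|\beta\|^2-\|P\beta\|^2\big).$$
Apply Lemma 2 conditionally on $U$, and then use (4):
$$\frac{2\Lambda}{1-\theta}\,\mathbb E\big[\mathbf 1_S^\top K\mathbf 1_S\big]\ge\frac1{2h}\mathbb E\|\beta\|^2-\frac{16\,\theta^{t+1}}\Lambda\operatorname{tr}K.$$
Multiplying by $2h$ completes the proof, since $4h\Lambda/(1-\theta)=\Gamma$ and $32h/\Lambda\le1/4$. ∎

## Appendix B. Converting between screens

### B.1 Duality

Keep the notation of Appendix A, and put $D=\operatorname{diag}(\pi_i)$ and $\Sigma=\mathbb E[\mathbf 1_S\mathbf 1_S^\top]$.

**Lemma 3.** *There is a matrix $B$ with unit diagonal such that $B^\top DB\preceq\Gamma\Sigma+\frac13\theta^{t+1}I$.*

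*Proof.* Let $\Phi(B,K)=\operatorname{tr}\big((B^\top DB-\Gamma\Sigma)K\big)$. For $K\succ0$, the minimum of $\xi^\top K\xi$ subject to $\xi_i=1$ is $1/(K^{-1})_{ii}$. Minimizing over each row of $B$ and applying Theorem 4 gives
$$\inf_B\Phi(B,K)\le\tfrac14\theta^{t+1}\operatorname{tr}K.$$
This extends to singular $K\succeq0$. Indeed, $\operatorname{tr}(B^\top DBK)$ is monotone in $K$, so we may apply the bound to $K+sI$ and let $s\downarrow0$.

The function $\Phi$ is continuous, convex in $B$ and linear in $K$. The matrices with unit diagonal form a convex set, and $\{K\succeq0:\operatorname{tr}K=1\}$ is convex and compact. Under these conditions, Sion's theorem [22] allows the infimum and maximum to be exchanged. Thus
$$\inf_B\lambda_{\max}(B^\top DB-\Gamma\Sigma)\le\tfrac14\theta^{t+1}<\tfrac13\theta^{t+1}.\qquad∎$$

### B.2 Proof of Theorem 1

**The pool.** If $a\ge3$, take $h=2$, $b=\lfloor a\rfloor$ and $J=N$. Then $\theta\le2/3$ and $\theta\le a^{-1/4}$.

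If $1+\epsilon\le a<3$, take $h=1+\lceil4/\epsilon\rceil$, $b=h+1$ and $J=\lceil N/(h-1)\rceil$. For $N\ge2b/\epsilon$ we have $bJ\le N+\epsilon N/2+b\le aN$.

In both cases,
$$|L|\ge N,\qquad|\mathcal I|\le aN,\qquad\theta|\mathcal I|\le3N,\qquad\theta\le a^{-c_\epsilon}$$
for some $c_\epsilon>0$, and $h$ and $1/(1-\theta)$ are bounded in terms of $\epsilon$. We use Lemma 3 with the integer $t'=\lceil t/c_\epsilon\rceil$ in place of $t$. Then $\Gamma\le C_\epsilon t$, and $\mu=\frac13\theta^{t'+1}$ satisfies $\mu|\mathcal I|\le a^{-t}N$.

**Leave-one-out predictions.** Fix $Z$, the baseline $f_0$, and the internal randomness of the batch screen. Place an example $(x_i,y_i)$ at each position of the pool. For each $L$, run the screen on the library formed by the first $N$ positions of $L$, in a fixed ordering of $\mathcal I$. This gives a batch $S(L)\subseteq L$ and a forecast $F(L)$.

Take $B$ from Lemma 3. There are finitely many maps $L\mapsto S(L)$, so we may fix one $B$ for each in advance. For $\eta\in\mathbb R^{\mathcal I}$, define
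$$\Psi(\eta)=\Gamma\,\mathbb E_L\Big[\Big(F(L)-\sum_{i\in S(L)}\big(f_0(x_i)+\eta_i\big)\Big)^2\Big]+\mu\|\eta\|^2.$$
This nonnegative quadratic has a unique minimizer $\eta^*$. None of $B$, $\eta^*$ and $\pi_i$ depends on the labels of the pool.

Now set $\eta_i=y_i-f_0(x_i)$ and define
$$\hat y_i=f_0(x_i)+\eta_i^*-\sum_{j\ne i}B_{ij}(\eta_j-\eta_j^*).$$
This prediction does not use $y_i$. Since $B_{ii}=1$, we have $y_i-\hat y_i=(B(\eta-\eta^*))_i$. Lemma 3 gives
$$\sum_i\pi_i(y_i-\hat y_i)^2\le(\eta-\eta^*)^\top(\Gamma\Sigma+\mu I)(\eta-\eta^*)=\Psi(\eta)-\Psi(\eta^*)\le\Psi(\eta).$$
If the pool is i.i.d. from $p$, then so is the library for each fixed $L$. Taking expectations,
$$\mathbb E\sum_i\pi_i(y_i-\hat y_i)^2\le C_\epsilon t\,k^2s_k+a^{-t}N\,r_1(f_0).\tag{5}$$

**The per-compound screen.** Let $\lambda_i$ be the probability that position $i$ belongs to the library. It does not depend on the data, and it satisfies $\pi_i\le\lambda_i$ and $\sum_i\lambda_i=N$.

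Choose a position $i$ with probability $\lambda_i/N$, and fill all other positions with fresh labeled examples. Given a descriptor $x$, place it at position $i$. Set $w(x)=\pi_i/\lambda_i$, and let $f(x)$ be $\hat y_i$ clipped to $[-1,1]$. This uses at most $n+aN$ labels.

With the test example inserted, the pool is i.i.d. and independent of the chosen position. Therefore
$$N\,\mathbb E\big[w(x)\mathbf 1\{z\in A\}\big]=\mathbb E\sum_i\pi_i\mathbf 1\{z_i\in A\}=\mathbb E\,\#\{i\in S:z_i\in A\},$$
so the screens match. In the same way, $ks_1=N\,\mathbb E[w(x)(f(x)-y)^2]$ is at most the left side of (5). Dividing by $k$ proves (1). Every step remains valid with $Z$ held fixed. ∎

### B.3 Proofs of Property 1 and Corollary 1

For Property 1, train $(w,f)$ and accept each library compound independently with probability $w(x_i)$. Let $\chi_i$ be the acceptance indicators, and let $S$ be the accepted set. The two screens then match. Apply the same rule to $N$ fresh labeled examples $(x_i',y_i')$, with indicators $\chi'_i$, and forecast
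$$F=\sum_i\chi_if(x_i)-\sum_i\chi_i'\big(f(x_i')-y_i'\big).$$
Given $(w,f)$, the error $F-y(S)$ is the difference of two independent sums, each of $N$ i.i.d. copies of $\chi(f(x)-y)$. Its second moment is thus at most $2N\,\mathbb E[w(x)(f(x)-y)^2]=2ks_1$. This proves Property 1 and the upper bound in Corollary 1.

For the lower bound, apply Theorem 1 with $f_0=0$ and $t=1+\log_a\frac{2N}{k\sigma}$. The matching screen meets the same requirements on the yield. Taking suprema over $\mathcal P$ gives $\sigma\le C_\epsilon tk\sup_ps_k+\sigma/2$, as needed. ∎

## Appendix C. The examples

### C.1 Hidden measurements

Fix a group size $\ell$, a probability $\gamma$ and a large integer $M$. The integer noise $\zeta$ follows one of two laws:

- In the *noisy* model, $\mathbb P(\zeta=j)=2^{-|j|}/3$. It has mean $0$ and variance $4$. Put $d_0=2$.
- In the *exact* model, $\zeta=0$. Put $d_0=1$.

We draw a distribution $p$ at random, making the following choices independently.

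1. Give each name $i\in[M]$ a uniform label $y_i\in\{-1,1\}$.
2. Declare each $\ell$-subset $T\subseteq[M]$ an *edge* with probability $\gamma$. Its *message* is $y(T)+\zeta_T$ if it is an edge, and $\bot$ otherwise.
3. Encode messages by a fixed injection of $\mathbb Z\cup\{\bot\}$ into $\mathbb R/\mathbb Z$. For every $\ell$-subset $T$, draw shares $(g_{T,i})_{i\in T}$ uniformly from $(\mathbb R/\mathbb Z)^\ell$, subject to their sum being the encoded message.

Let $x_i=(i,(g_{T,i})_{T\ni i})$, and let $p$ be uniform on the pairs $(x_i,y_i)$.

Any $\ell-1$ shares of a message are independent and uniform, whatever the message. So the descriptors of a set of names reveal the messages of the groups contained in that set. Given those messages, the descriptors are independent of the labels.

**Lemma 4.** *Consider a batch screen without training data that selects exactly $k$ compounds and forecasts in $[-k,k]$. Suppose that, on libraries with distinct names, its output is a fixed function of the messages indexed by library positions. Suppose also that its risk on such libraries, averaged over $p$, is less than $R$, and that*
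$$\mathbb P\Big(\mathrm{Bin}\big(\tbinom m{\ell-1},\gamma\big)\ge d_0\Big)\le\frac k{2N}.\tag{6}$$
*For large $M$, let $\mathcal P$ consist of the distributions of the above form with $s_k(p)\le R$. Then every per-compound screen with $m$ labels and $\rho\ge k/N$ on $\mathcal P$ has $s_1\ge1/4$ for some $p\in\mathcal P$.*

*Proof.* The normalized batch loss lies in $[0,4]$. A library repeats a name with probability at most $N^2/M$, so the mean of $s_k(p)$ converges to a value below $R$ as $M\to\infty$. Two independent libraries share a name with probability at most $N^2/M$. For disjoint sets of names, their losses are independent over the draw of $p$. Hence $\operatorname{Var}s_k(p)\le16N^2/M$, and Chebyshev's inequality gives $\mathbb P(p\in\mathcal P)\to1$.

Now draw $p$, then $m$ training examples and a test compound. Call the test compound *exposed* if its name occurs in the training set, or if it lies in at least $d_0$ edges whose other members all occur there. This event is determined by the training set and the test descriptor. By (6), its probability is at most $k/(2N)+m/M$.

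If the test compound is not exposed, its label influences at most one visible message in the noisy model, and none in the exact model. Flipping the label shifts such a message by $2$, which changes its likelihood by a factor of at most $4$. Each label therefore has posterior probability at least $1/5$, and the posterior variance is at least $16/25$. For any per-compound screen, it follows that
$$\mathbb E\big[w(x)(f(x)-y)^2\big]\ge\tfrac{16}{25}\big(\mathbb E[w(x)]-\mathbb P(\text{exposed})\big),$$
and hence
$$\mathbb E_p\Big[\rho(p)\big(\tfrac{16}{25}-s_1(p)\big)\Big]\le0.32\,\frac kN+\frac mM.$$
If $\rho\ge k/N$ and $s_1<1/4$ throughout $\mathcal P$, the left side is at least
$$0.39\,\frac kN\,\mathbb P(p\in\mathcal P)-4\,\mathbb P(p\notin\mathcal P).$$
This is a contradiction once $M$ exceeds a threshold that does not depend on the per-compound screen. ∎

### C.2 Proof of Theorem 2

The hypothesis implies $N\ge64k$. Use the noisy model with $\gamma=4k/\binom{N-k}\ell\le1$ and $m=\lfloor aN\rfloor$.

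The screen scans the $\ell$-subsets of library positions in a fixed order. It inspects those disjoint from its current batch, and adds every edge it finds. On reaching $k/\ell$ edges, it stops and forecasts the sum of their messages, clipped to $[-k,k]$. If the scan fails, or if a name repeats, it submits the first $k$ compounds and forecasts $0$.

Condition on distinct names. The inspections succeed independently with probability $\gamma$. If the scan fails, it has inspected every $\ell$-subset of the at least $N-k$ unused positions. So fewer than $k$ of the first $\binom{N-k}\ell$ inspections succeeded. The corresponding binomial variable has mean $4k$, and Chebyshev's inequality bounds the failure probability by $4k/(3k)^2\le1/k$.

The edge set is independent of the labels and the noise. The mean of $(F-y(S))^2$ is therefore at most $4k/\ell$ on success, and equals $k$ on failure. The averaged risk is at most $(4k/\ell+1)/k^2<6/(k\ell)$.

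To check (6), use $N-k-\ell\ge N/2$ and $4\ell\le4^\ell$:
$$\gamma\binom m{\ell-1}\le\frac{4k\ell\,(aN)^{\ell-1}}{(N/2)^\ell}\le(8a)^\ell\frac kN\le\sqrt{\frac kN}.$$
A binomial variable is at least $2$ with probability at most half its squared mean, which is at most $k/(2N)$ here. Lemma 4 completes the proof. ∎

### C.3 Proof of Theorem 3

**Part (a).** Use the exact model with $\ell=k$. Put $\lambda=\frac12e^{\epsilon(k-1)}$ and $\gamma=\min\{1,\lambda/\binom Nk\}$. The screen submits the first edge in the library and forecasts its message. If there is no edge, or if a name repeats, it submits the first $k$ compounds and forecasts $0$.

With distinct names, there is no edge with probability at most $e^{-\lambda}$. The loss is at most $1$ in that case and is $0$ otherwise. Moreover,
$$\gamma\binom m{k-1}\le\lambda\,\frac kN\cdot\frac{\binom m{k-1}}{\binom{N-1}{k-1}}\le\lambda\,\frac kN(1-\epsilon)^{k-1}\le\frac k{2N}.$$
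A union bound gives (6), and Lemma 4 applies with $R=2e^{-\lambda}$.

**Part (b).** Let $M=\lfloor N^2/(144k)\rfloor$, so that $M\ge N$ and $M\ge N^2/(288k)$. Descriptors are uniform on $\{\pm1,\dots,\pm M\}$. The class $\mathcal P$ consists of all labelings by $\pm1$ with $y(-x)=-y(x)$. The screen submits $k/2$ pairs $\{x,-x\}$ if it can, and the first $k$ compounds otherwise. It always forecasts $0$.

Let $Y$ count the pairs present in the library. Consider two disjoint parts of the library, each of size at least $N/3$. The probability that the first contains $x$ and the second contains $-x$ is at least
$$\big(1-e^{-N/(6M)}\big)^2\ge\Big(\frac N{12M}\Big)^2.$$
Thus $\mathbb EY\ge N^2/(144M)\ge k$. Increasing functions of disjoint sets of multinomial counts are negatively associated, and sums of negatively associated indicators obey the Chernoff bounds [23]. Hence, for every $p\in\mathcal P$,
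$$s_k\le\mathbb P(Y<k/2)\le e^{-\mathbb EY/8}\le e^{-k/8}.$$

For the lower bound, draw the labeling uniformly from $\mathcal P$. The training set meets the pair of the test compound with probability at most $m/M$. Otherwise the test label is uniform given the observations. It follows that
$$\mathbb E_p\big[\rho(p)(1-s_1(p))\big]\le m/M.$$
Some $p$ therefore has $\rho(p)(1-s_1(p))\le m/M$. Since $\rho(p)\ge k/N$, this gives $s_1(p)\ge1-mN/(Mk)\ge1-288m/N$. ∎
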